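# Approximate subdifferentials of marginal functions: sharp weighted estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the marginal function of a locally Lipschitz cost and a closed-graph multivalued mapping between Banach spaces. Neither attainment of the infimum nor regularity of the marginal function is assumed. We estimate the approximate subdifferential of its lower semicontinuous hull by coderivatives at nearly optimal points $y_i$, with a residual $o(1/w(y_i))$, where $w\ge1$ is a continuous weight. The estimate holds for all data if and only if the length metric $\|dy\|/w(y)$ is complete. For complete weights of at least linear growth, its bounded version is an equality for convex data. For the same weights and finite dimensional data definable in an o-minimal structure, it is an equality outside a set of positive codimension, and it determines the subdifferential wherever the hull is finite. Both equalities fail for the unweighted estimate.

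**Key words.** marginal function, approximate subdifferential, approximate coderivative, Cerami condition, o-minimal structure.

**AMS Subject Classifications.** 49J52, 49J53, 90C31, 03C64.

**Abbreviated title.** Weighted estimates for marginal functions

## Introduction.

The sensitivity of a parametric optimization problem is described by the subgradients of its marginal function
$$m(x):=\inf\{g(y):y\in G(x)\}.$$
Formulas for these subgradients usually involve optimal solutions (see Thibault [19]). Allali [1, Theorem 2.1] dispensed with solutions in arbitrary Banach spaces. If $g$ is locally Lipschitz and $m$ is Lipschitz near $\bar x$, every $x^*\in\partial_Am(\bar x)$ is the weak-star limit of a net satisfying
$$x_i^*\in D_A^*G(x_i,y_i)(y_i^*),\quad x_i\to\bar x,\quad g(y_i)\to m(\bar x),\quad d(y_i^*;\partial_Ag(y_i))\to0. \tag{0.1}$$
Related fuzzy estimates for lower semicontinuous marginal functions are known under assumptions on the spaces (see Ioffe and Penot [12] and Ngai, Luc and Théra [14]).

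The last quantity in (0.1) will be called the *residual*. When the points $y_i$ escape to infinity, the fact that it tends to zero may carry no information. Example 3.5 gives smooth semialgebraic data for which $m\equiv0$, while (0.1) produces every real number at every point.

We keep $g$ locally Lipschitz and the graph of $G$ closed, and improve the theorem of [1] in three ways.

1. The Lipschitz assumption on $m$ is removed. We only need its lower semicontinuous hull to be finite at $\bar x$.
2. We determine exactly the continuous weights $w\ge1$ for which the residual can always be made $o(1/w(y_i))$. One of them is $1+\|y\|$ (Theorem 2.1).
3. With this weight the estimate yields exact formulas for convex data in Banach spaces (Theorem 3.1) and for definable data in finite dimensions (Theorem 3.4). No compactness or qualification condition is needed.

The weight $1+\|y\|$ comes from Cerami [4], and weighted forms of Ekeland's principle are known (see Zhong [21]). The necessity part of Theorem 2.1 is in the spirit of Sullivan's converse to that principle [18]. The convex formula is a relative of the sequential calculus of Penot [16] and Thibault [20].

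In the definable case, the same weight appears in the theory of asymptotic critical values (see Kurdyka, Orro and Simon [13], and [2]). Pauwels [15] and Bolte, Pauwels and Traoré [3] obtained chain rules for definable value functions from first-order data at optimal solutions. Schechtman [17] obtained a projection formula for limits of gradients of definable families. Theorem 3.4 covers problems that may have no solution at all.

## 1. Preliminaries

All spaces are real Banach spaces, and products carry the sum norm. We write $\mathbb B_Z$ for the closed unit ball of $Z$, $\mathcal F(Z)$ for the family of its finite dimensional subspaces, and $d(\cdot;S)$ for the distance to $S$. The notation $z\to^\varphi\bar z$ means $(z,\varphi(z))\to(\bar z,\varphi(\bar z))$.

Let $\varphi:Z\to[-\infty,+\infty]$ be lower semicontinuous and finite at $\bar z$. Ioffe's approximate subdifferential is
$$\partial_A\varphi(\bar z)=\bigcap_{L\in\mathcal F(Z)}\limsup_{z\to^\varphi\bar z}\partial^-\varphi_{z+L}(z). \tag{1.1}$$
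Here $\varphi_{z+L}$ equals $\varphi$ on $z+L$ and $+\infty$ elsewhere, $\partial^-$ is the lower Dini subdifferential, and the upper limit is taken along weak-star convergent nets.

On a finite dimensional space, Dini and Fréchet subgradients coincide. Hence, if $z^*\in\partial_A\varphi(\bar z)$, $L\in\mathcal F(Z)$ and $\epsilon>0$, there are $z_0$ and $r>0$ with $\|z_0-\bar z\|<\epsilon$, $|\varphi(z_0)-\varphi(\bar z)|<\epsilon$ and
$$\varphi(z_0+h)\ge\varphi(z_0)+\langle z^*,h\rangle-\tfrac\epsilon2\|h\|\qquad(h\in L\cap r\mathbb B_Z). \tag{1.2}$$

We also use the nucleus of the G-subdifferential,
$$\partial_G\varphi(\bar z):=\{z^*:(z^*,-1)\in\mathbb R_+\partial_Ad(\bar z,\varphi(\bar z);\operatorname{epi}\varphi)\}.$$
It equals $\partial_A\varphi(\bar z)$ when $\varphi$ is Lipschitz near $\bar z$. In finite dimensions, both are the upper limit of the Fréchet subdifferentials $\partial^F\varphi(z)$ as $z\to^\varphi\bar z$, and $\mathbb R_+\partial_Ad(z;S)$ is the limiting normal cone to a closed set $S$ at $z\in S$.

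For locally Lipschitz functions the following rules hold (see Ioffe [9], [10], [11]).

- **(A1)** The graph of $\partial_A\varphi$ is norm $\times$ weak-star closed. One has $\partial_A\varphi(z)\subset k\mathbb B_{Z^*}$ if $\varphi$ is $k$-Lipschitz near $z$, and $0\in\partial_A\varphi(z)$ at a local minimizer.
- **(A2)** $\partial_A(\varphi_1+\lambda\varphi_2)\subset\partial_A\varphi_1+\lambda\partial_A\varphi_2$ for $\lambda\ge0$, and $\partial_A\varphi^+\subset[0,1]\,\partial_A\varphi$, where $\varphi^+=\max(\varphi,0)$.
- **(A3)** $\partial_A\varphi$ is the convex subdifferential $\partial\varphi$ if $\varphi$ is convex. It reduces to the derivative at a point of strict differentiability. The function $(z_1,z_2)\mapsto\varphi(z_1)$ has subdifferential $\partial_A\varphi(z_1)\times\{0\}$.

We shall also use exact penalization [5, Proposition 2.4.3]: a local minimizer over $S$ of a function $\varphi$ which is $\lambda$-Lipschitz near that point is a local minimizer of $\varphi+\lambda d(\cdot;S)$. The same holds in the presence of additional unconstrained variables, if $\lambda$ is a Lipschitz constant in the constrained variables, locally uniformly in the others.

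The first proposition turns an approximate subgradient into a minimization problem.

**1.1 Proposition.** *Let $\varphi$ be lower semicontinuous and finite at $\bar z$. Let $z^*\in\partial_A\varphi(\bar z)$, $L\in\mathcal F(Z)$ and $\epsilon>0$. There are a closed ball $B$, a convex Lipschitz function $\psi$ on $Z$ and $\delta>0$ such that $\mu:=\inf_B(\varphi+\psi)$ is finite and*

*i) $-\partial\psi(z)\subset z^*+L^\perp+\epsilon\mathbb B_{Z^*}$ for all $z$;*

*ii) if $z\in B$, $t\ge\varphi(z)$ and $t+\psi(z)<\mu+\delta$, then $z\in\operatorname{int}B$, $\|z-\bar z\|<\epsilon$ and $|t-\varphi(\bar z)|<\epsilon$.*

**Proof.** Take $z_0,r$ as in (1.2), with $r$ so small that $\varphi$ is bounded below on $B:=z_0+r\mathbb B_Z$. Each function
$$\psi_k(z):=-\langle z^*,z-z_0\rangle+\epsilon\|z-z_0\|+k\,d(z-z_0;L)$$
satisfies i), and $-\infty<\inf_B(\varphi+\psi_k)\le\varphi(z_0)$.

Suppose that, for every $k$, a pair $(z_k,t_k)$ violates ii) with $\psi=\psi_k$ and $\delta=1/k$. Then $t_k+\psi_k(z_k)<\varphi(z_0)+1/k$, so $t_k$ and $k\,d(z_k-z_0;L)$ are bounded. A subsequence of $(z_k,t_k)$ therefore converges to some $(z_0+h,t)$ with $h\in L\cap r\mathbb B_Z$, and
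$$\varphi(z_0+h)\le t\le\varphi(z_0)+\langle z^*,h\rangle-\epsilon\|h\|.$$
By (1.2), $h=0$ and $t=\varphi(z_0)$. The conclusions of ii) then hold far along the subsequence, a contradiction. ∎

A *weight* on $Y$ is a continuous function $w:Y\to[1,\infty)$. The $w$-length of a polygonal path $c$ is $\int\|\dot c(t)\|/w(c(t))\,dt$. Let $\rho_w(y,y')$ be the infimum of the $w$-lengths of such paths from $y$ to $y'$. If $w\le K$ on $y+r\mathbb B_Y$, then
$$\rho_w(y,y')\ge K^{-1}\min\{r,\|y-y'\|\}\quad\text{for all }y'. \tag{1.3}$$
Using the segment $[y,y']$ we also get
$$\rho_w(y,y')\le2\|y-y'\|/w(y)\quad\text{for }y'\text{ near }y. \tag{1.4}$$
Thus $\rho_w$ is a metric inducing the norm topology. We call $w$ *complete* if this metric is complete.

**1.2 Proposition.** *i) If $Y\ne\{0\}$, a weight $w=\omega(\|\cdot\|)$ is complete if and only if $\int_0^\infty dR/\omega(R)=\infty$.*

*ii) Let $w$ be complete, $S\subset Z\times Y$ closed, and $\Phi$ continuous and bounded below on $S$. For $\alpha>\inf_S\Phi$ and $\epsilon>0$ there is $(z,y)\in S$ with $\Phi(z,y)<\alpha$ which locally minimizes over $S$ the function*
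$$(z',y')\mapsto\Phi(z',y')+\epsilon\|z'-z\|+\frac{\epsilon}{w(y)}\|y'-y\|.$$

**Proof.** i) One has $\rho_w(0,y)\ge\int_0^{\|y\|}dR/\omega(R)$. If the integral diverges, a $\rho_w$-Cauchy sequence is therefore norm bounded. Since $w$ is bounded on bounded sets, the sequence is norm Cauchy by (1.3). If the integral converges, $(ke)_k$ is $\rho_w$-Cauchy and has no limit, for any unit vector $e$.

ii) Apply Ekeland's principle [8] on $S$ with the complete metric $\|z-z'\|+\frac12\rho_w(y,y')$, and use (1.4). ∎

## 2. Subdifferentials of general marginal functions.

From now on, **$g:Y\to\mathbb R$ is locally Lipschitz and $G:X\rightrightarrows Y$ has a closed graph** $GrG$. This setting contains $\inf_yF(x,y)$ for every lower semicontinuous $F$: take the mapping $x\mapsto\operatorname{epi}F(x,\cdot)$ and the cost $(y,t)\mapsto t$.

Let $\bar m$ be the lower semicontinuous hull of $m$. It agrees with $m$ wherever $m$ is lower semicontinuous. For $y\in G(x)$, the approximate coderivative is given, as in [1], by
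$$x^*\in D_A^*G(x,y)(y^*)\iff(x^*,-y^*)\in\mathbb R_+\partial_Ad(x,y;GrG).$$

Let $\bar m(\bar x)$ be finite. A net $(x_i,y_i,x_i^*,y_i^*,v_i^*)$ is *$w$-admissible at $\bar x$* if
$$y_i\in G(x_i),\qquad x_i^*\in D_A^*G(x_i,y_i)(y_i^*),\qquad v_i^*\in\partial_Ag(y_i),$$
$$x_i\to\bar x,\qquad g(y_i)\to\bar m(\bar x),\qquad w(y_i)\,\|y_i^*-v_i^*\|\to0.$$
Let $M_w(\bar x)$ be the set of weak-star limits of $(x_i^*)$ along such nets. Let $M_w^b(\bar x)$ be the subset obtained from nets with $(x_i^*)$ bounded. Both sets shrink when $w$ increases.

In this notation, [1, Theorem 2.1] says that $\partial_Am(\bar x)\subset M_1(\bar x)$ for locally Lipschitz $m$. Its printed statement also mentions a limit of $(y_i)$. We omit this, since it would force the infimum to be attained. Closedness of the graph is needed there too, as $g(y)=|y|$ and $G\equiv\mathbb R\setminus\{0\}$ show.

**2.1 Theorem.** *Let $X,Y$ be Banach spaces and $w$ a weight on $Y$. The following are equivalent.*

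*(a) The weight $w$ is complete.*

*(b) For every locally Lipschitz $g$, every $G$ with closed graph and every $\bar x$ with $\bar m(\bar x)$ finite,*
$$\partial_A\bar m(\bar x)\subset M_w(\bar x).$$

*(c) For all such data with $G$ constant and $m$ finite, $M_w(\bar x)\neq\emptyset$.*

**Proof.** (a)⇒(b). Fix $x^*\in\partial_A\bar m(\bar x)$, $L\in\mathcal F(X)$ and $\epsilon>0$. Take $B,\psi,\delta,\mu$ from Proposition 1.1 applied to $\bar m$, and put
$$S:=GrG\cap(B\times Y),\qquad\Phi(x,y):=g(y)+\psi(x).$$
Then $\Phi\ge\mu$ on $S$. A point of $B$ at which $\bar m+\psi<\mu+\delta$ is interior to $B$, so the definition of $\bar m$ gives $\inf_S\Phi<\mu+\delta$.

Let $(x,y)$ be given by Proposition 1.2 ii) with $\alpha=\mu+\delta$. Proposition 1.1 ii), with $t=g(y)$, yields
$$x\in\operatorname{int}B,\qquad\|x-\bar x\|<\epsilon,\qquad|g(y)-\bar m(\bar x)|<\epsilon.$$
For large $\lambda$, the point $(x,y)$ is thus an unconstrained local minimizer of
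$$g(y')+\psi(x')+\epsilon\|x'-x\|+\frac\epsilon{w(y)}\|y'-y\|+\lambda d(x',y';GrG).$$
By (A1)–(A3), there are $v^*\in\partial_Ag(y)$ and $(u^*,-y^*)\in\lambda\partial_Ad(x,y;GrG)$ with
$$u^*\in x^*+L^\perp+2\epsilon\mathbb B_{X^*},\qquad w(y)\|y^*-v^*\|\le\epsilon.$$
Index these objects by $(L,\epsilon)$, with $L$ increasing and $\epsilon$ decreasing. They form a $w$-admissible net along which $u^*\to x^*$ weak-star.

(b)⇒(c). If $m$ is a finite constant, then $0\in\partial_A\bar m(\bar x)$.

(c)⇒(a). Suppose that $w$ is not complete. We construct data with no admissible net.

*Step 1: a simple closed polygonal ray of finite $w$-length.* Take a nonconvergent $\rho_w$-Cauchy sequence, and pass to a subsequence whose consecutive distances are summable. Joining its terms gives a path $c:[0,\infty)\to Y$ of finite $w$-length, affine on each $[k,k+1]$. This path has no cluster point as $t\to\infty$, since such a point would be the limit of the sequence. Hence its segments form a locally finite family, and it eventually leaves every compact set.

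We now erase loops. Let $t_0$ be the last time at which $c(t)=c(0)$. Given $t_j$, let $t_{j+1}$ be the last time at which $c$ belongs to the segment
$$I_j:=c([t_j,\lfloor t_j\rfloor+1]).$$
Put $q_j:=c(t_j)$. Then $t_{j+1}\ge\lfloor t_j\rfloor+1$ and $[q_j,q_{j+1}]\subset I_j$. Also $q_{j+1}\ne q_j$, because $t_j$ is the last visit to $q_j$. For $k>j$, the segment $I_k$ meets $I_j$ only if $k=j+1$, and then only at $q_{j+1}$.

Therefore $C:=\bigcup_j[q_j,q_{j+1}]$ is a simple polygonal ray. Its segments lie in distinct segments of $c$, so they form a locally finite family. Thus $C$ is a closed set and has finite $w$-length.

For $y\in C$, let $h(y)>0$ be the $w$-length of the part of $C$ beyond $y$. Let $E(y)$ consist of the unit vectors $(q_{j+1}-q_j)/\|q_{j+1}-q_j\|$ of the one or two segments containing $y$.

*Step 2: the cost.* We construct a locally Lipschitz $g$ which equals $h$ on $C$, is strictly differentiable at each point of $C$, and satisfies
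$$\langle g'(y),e\rangle=-1/w(y)\qquad(y\in C,\ e\in E(y)). \tag{2.1}$$

Let $p\in C$, and let $U_p$ be an open ball centered at $p$ which meets only the segments containing $p$. Since $C$ is simple, $E(p)$ does not contain opposite vectors. So some $\ell_p\in Y^*$ equals $1$ on $E(p)$.

On the union of the segments containing $p$, the functional $\ell_p$ is an arclength coordinate. On that union we can therefore write $h=\phi_p\circ\ell_p$, with $\phi_p\in C^1(\mathbb R)$ and $\phi_p'(\ell_p(y))=-1/w(y)$. The $C^1$ function $\phi_p\circ\ell_p$ equals $h$ and satisfies (2.1) on $C\cap U_p$.

Add to the sets $U_p$ the open set $Y\setminus C$, with the function $0$. Take a locally finite, locally Lipschitz partition of unity $(\chi_\nu)$ whose closed supports refine this cover. Let $g_\nu$ be the corresponding functions, and put $g:=\sum_\nu\chi_\nu g_\nu$. Near a point $y\in C$,
$$g-h(y)=\sum_{\nu:\ y\in\operatorname{supp}\chi_\nu}\chi_\nu\,(g_\nu-g_\nu(y)).$$
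If $\chi$ is Lipschitz near $y$ and $k$ is $C^1$ with $k(y)=0$, then $\chi k$ has strict derivative $\chi(y)k'(y)$ at $y$. This follows from
$$(\chi k)(a)-(\chi k)(b)=\chi(a)(k(a)-k(b))+k(b)(\chi(a)-\chi(b)).$$
Thus $g$ has strict derivative $\sum_\nu\chi_\nu(y)g_\nu'(y)$ at $y$, which gives (2.1).

*Step 3: the residual.* Let $G\equiv C$, so that $m\equiv0$. Fix $y\in C$ and put $L:=\operatorname{span}E(y)$. Every $z$ close to $y$ has a nearest point $p$ in $C$, and $p\in U_y$. For some $e\in E(y)$ we have $p+te\in C$ for small $t>0$, and then $d(z+te;C)\le d(z;C)$.

Consequently every Dini subgradient $n^*$ of $d(\cdot;C)_{z+L}$ at $z$ satisfies
$$\min_{e\in E(y)}\langle n^*,e\rangle\le0.$$
This condition is weak-star closed, so by (1.1) it holds on $\partial_Ad(y;C)$.

If $x^*\in D_A^*G(x,y)(y^*)$, then $-y^*\in\mathbb R_+\partial_Ad(y;C)$ by (A3). Hence $\langle y^*,e\rangle\ge0$ for some $e\in E(y)$, and (2.1) gives $w(y)\|y^*-g'(y)\|\ge1$. No net is $w$-admissible, so (c) fails. ∎

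For subgradients in the nucleus, the nets can be chosen bounded. The next result extends the first inclusion of [1, Theorem 2.2] and identifies its constant.

**2.2 Theorem.** *Let $w$ be complete and $\bar m(\bar x)$ finite.*

*i) One has $\partial_G\bar m(\bar x)\subset M_w^b(\bar x)$.*

*ii) Suppose that $g$ is $\beta$-Lipschitz near each point of $G(V)$, where $\beta>0$ and $V$ is a neighborhood of $\bar x$. For each $x^*\in\partial_G\bar m(\bar x)$ there are $y^*\in\beta\mathbb B_{Y^*}$, numbers $\lambda_i\to\lambda\in(0,\infty)$ and a $w$-admissible net such that*
$$(x_i^*,-y_i^*)\in\lambda_i\partial_Ad(x_i,y_i;GrG),\qquad(x_i^*,y_i^*,v_i^*)\to(x^*,y^*,y^*)\ \text{weak-star}.$$

*iii) If, in addition, $m$ is $\gamma$-Lipschitz near $\bar x$ with $\gamma>0$, then ii) holds for every $x^*\in\partial_Am(\bar x)$ with $\lambda=\max\{\beta,\gamma\}$. No smaller constant works for all such data.*

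**Proof.** Put $\bar z:=(\bar x,\bar m(\bar x))$. For $a,b>0$, let $\varphi$ be the distance to $\operatorname{epi}\bar m$ in the norm $a\|u\|+b|t|$. This epigraph is the closure of $\{(x,s):s\ge g(y)\text{ for some }y\in G(x)\}$. Hence
$$\varphi(u,t)=\inf\{a\|u-x\|+b(g(y)-t)^+:(x,y)\in GrG\}. \tag{2.2}$$

We first choose $a,b$ so that
$$(x^*,-1)\in\partial_A\varphi(\bar z). \tag{2.3}$$
In i) and ii), this holds for some $a=b$ by the definition of $\partial_G$. In iii), take $a=\gamma$ and $b=1$. Then $\varphi(u,t)=(m(u)-t)^+$ near $\bar z$. By (A2) and (A3), $(x^*,-1)\in\partial_A\varphi(\bar x,t)$ for $t<m(\bar x)$ close to $m(\bar x)$, and (A1) gives (2.3).

Fix $L\in\mathcal F(X)$ and $0<\epsilon\le1/4$. Apply Proposition 1.1 to (2.3), with the subspace $L\times\mathbb R$. By (2.2), the function
$$\Phi(u,t,x,y):=a\|u-x\|+b(g(y)-t)^++\psi(u,t)$$
has infimum $\mu$ on $B\times GrG$. Let $(u,t,x,y)$ be given by Proposition 1.2 ii) with $\alpha=\mu+\delta$. Proposition 1.1 ii) shows that $(u,t)\in\operatorname{int}B$ and
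$$\|(u,t)-\bar z\|<\epsilon,\qquad a\|u-x\|+b(g(y)-t)^+<\epsilon.$$
It follows that
$$\|x-\bar x\|<\epsilon(1+1/a),\qquad\bar m(x)\le g(y)<\bar m(\bar x)+\epsilon(1+1/b). \tag{2.4}$$

Let $k$ be a Lipschitz constant of $g$ near $y$. Since $w\ge1$, the constraint $(x,y)\in GrG$ can be penalized with the constant $\kappa:=\max\{a,bk\}+\epsilon$. Rules (A1)–(A3) give
$$p^*\in a\mathbb B_{X^*},\quad\tau\in[0,b],\quad v^*\in\partial_Ag(y),\quad(n^*,-q^*)\in\kappa\,\partial_Ad(x,y;GrG)$$
such that
$$p^*\in x^*+L^\perp+2\epsilon\mathbb B_{X^*},\quad|\tau-1|\le2\epsilon,\quad\|n^*-p^*\|\le\epsilon,\quad w(y)\|q^*-\tau v^*\|\le\epsilon.$$

The tuples $(x,y,n^*/\tau,q^*/\tau,v^*)$, indexed by $i=(L,\epsilon)$, form a $w$-admissible net by (2.4) and the lower semicontinuity of $\bar m$. The third component is bounded and converges weak-star to $x^*$. This proves i).

In ii) and iii), we may eventually take $k=\beta$. Then $\lambda_i:=\kappa/\tau\to\max\{a,b\beta\}$. Along a subnet, $v_i^*$ converges weak-star to some $y^*\in\beta\mathbb B_{Y^*}$, and so does $y_i^*$.

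Finally, take $X=Y=\mathbb R$, $g(y)=\beta y$ and $G(x)=\{\gamma x/\beta\}$. Necessarily $(x^*,y^*)=(\gamma,\beta)$, and (A1) forces $\lambda\ge\max\{\beta,\gamma\}$. ∎

Theorem 2.1 has a consequence which mentions no weight: the least residual available within radius $R$ is integrable at infinity.

**2.3 Corollary.** *Let $x^*\in\partial_A\bar m(\bar x)$, let $U$ be a weak-star neighborhood of $x^*$, and let $\eta>0$. Let $\sigma(R)$ be the infimum of $d(y^*;\partial_Ag(y))$ over all $(x,y,y^*)$ with*
$$y\in G(x),\quad\|y\|\le R,\quad\|x-\bar x\|+|g(y)-\bar m(\bar x)|<\eta,\quad D_A^*G(x,y)(y^*)\cap U\ne\emptyset.$$
*Then $\int_0^\infty\min\{1,\sigma(R)\}\,dR<\infty$. In particular, $R\sigma(R)\to0$ as $R\to\infty$.*

**Proof.** The function $s:=\min\{1,\sigma\}$ is nonincreasing. Suppose that its integral diverges, and define $1/\omega(R):=\int_R^{R+1}s$. Then $0<s(R+1)\le1/\omega(R)\le s(R)$, so $w=\omega(\|\cdot\|)$ is a complete weight. The net given by Theorem 2.1 eventually satisfies
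$$w(y_i)\|y_i^*-v_i^*\|\ge\omega(\|y_i\|)\,\sigma(\|y_i\|)\ge1,$$
a contradiction. The last assertion follows from $Rs(R)\le2\int_{R/2}^Rs$. ∎

The pseudo-Lipschitz assumption of [1, Corollary 2.4] can also be removed, if one uses the nucleus.

**2.4 Corollary.** *Let $\bar y\in G(\bar x)$ and $m:=d(\bar y;G(\cdot))$. Then*
$$\partial_G\bar m(\bar x)\subset\bigcup_{y^*\in\mathbb B_{Y^*}}D_A^*G(\bar x,\bar y)(y^*).$$

**Proof.** Apply Theorem 2.2 ii) with $g=\|\cdot-\bar y\|$ and $w=1$. Since $\bar m(\bar x)=0$, we have $y_i\to\bar y$. Pass to the limit by (A1). ∎

## 3. Subdifferentials of convex and definable marginal functions.

We now consider complete weights satisfying
$$w(y)\ge c\|y\|\quad\text{for some }c>0\text{ and all }y\in Y. \tag{3.1}$$
Examples are $w_0(y):=1+\|y\|$ and $(1+\|y\|)\log(e+\|y\|)$. Under (3.1), every $w$-admissible net is $w_0$-admissible.

**3.1 Theorem.** *Suppose that $g$ and $GrG$ are convex and that $\bar m(\bar x)$ is finite. For every complete weight satisfying (3.1),*
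$$\partial\bar m(\bar x)=M_w^b(\bar x).$$

**Proof.** The function $\bar m$ is convex. The normal cone to a closed convex set is generated by the subdifferential of its distance function, so $\partial\bar m(\bar x)=\partial_G\bar m(\bar x)$. Theorem 2.2 gives one inclusion.

Conversely, let $x^*\in M_w^b(\bar x)$ and take a corresponding net. For $(x,y)\in GrG$, convexity gives
$$\langle x_i^*,x-x_i\rangle\le\langle y_i^*,y-y_i\rangle\le g(y)-g(y_i)+\|y_i^*-v_i^*\|(\|y\|+\|y_i\|).$$
The last term tends to zero by (3.1). Since $(x_i^*)$ is bounded, we obtain $g(y)\ge\bar m(\bar x)+\langle x^*,x-\bar x\rangle$. This continuous affine function of $x$ minorizes $m$, hence also $\bar m$. ∎

Until the end of the proof of Theorem 3.4, $X=\mathbb R^n$ and $Y=\mathbb R^p$ are Euclidean, and $g,G$ are definable in an o-minimal structure on the real field. Semialgebraic data are an example. Put $D:=\{x:\bar m(x)\in\mathbb R\}$. The set $D$, the restriction of $\bar m$ to $D$ and the graph of $M_{w_0}$ are given by first-order formulas, so they are definable.

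We use the monotonicity theorem, definable choice, curve selection and $C^1$ cell decomposition (see [6], [7]). We also use the projection formula of Bolte, Daniilidis, Lewis and Shiota [2, Corollary 9]. It states that the domain of a lower semicontinuous definable function $\varphi:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ has a finite definable $C^1$ stratification such that every limiting subgradient restricts, on the tangent space of the stratum, to the differential of $\varphi$ along it.

A definable curve $z(\cdot)$ in $\operatorname{dom}\varphi$ lies piecewise in single strata. Hence, for all but finitely many $s$,
$$(\varphi\circ z)'(s)=\langle z^*,z'(s)\rangle\quad\text{for all }z^*\in\partial_A\varphi(z(s)). \tag{3.2}$$

By a *rectangle* we mean a set $I\times(0,t_0)$, where $I$ is a nonempty open interval and $t_0>0$. The next lemma collects standard facts; compare [17] for iii).

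**3.2 Lemma.** *i) A definable set which contains $(s,t)$ for each $s\in I$ and all sufficiently small $t>0$, depending on $s$, contains a rectangle.*

*ii) A definable mapping on a rectangle is $C^1$ on a smaller rectangle.*

*iii) Let $h$ be definable and $C^1$ on a rectangle, and suppose that $h_0(s):=\lim_{t\downarrow0}h(s,t)$ is finite for each $s$. Then $\partial_sh(s,t)\to h_0'(s)$ as $t\downarrow0$, for all but finitely many $s$.*

**Proof.** i) Choose definably $r(s)>0$ such that the set contains $\{s\}\times(0,r(s))$. On some subinterval, $r$ is continuous and bounded away from zero.

ii) The mapping is $C^1$ outside a closed definable set of dimension at most one. That set has finite fibers over all but finitely many $s$, so i) applies to its complement.

iii) We may assume that $h$ is scalar. The limit $l(s):=\lim_{t\downarrow0}\partial_sh(s,t)$ exists in $[-\infty,+\infty]$ and is definable. Suppose that the assertion fails. After changing the sign of $h$ if necessary, there are a constant $\alpha$ and a subinterval on which $h_0$ is $C^1$ and $l>\alpha>h_0'$. By i), $\partial_sh>\alpha$ on a rectangle over a smaller subinterval. Integrating in $s$ and letting $t\downarrow0$ gives $h_0'\ge\alpha$ there, a contradiction. ∎

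The weight $w_0$ allows the chain rule (3.2) to survive the escape of nearly optimal points to infinity.

**3.3 Proposition.** *Let $x(\cdot)$ and $x^*(\cdot)$ be definable on an open interval, with $x(s)\in D$ and $x^*(s)\in M_{w_0}(x(s))$. Then, for all but finitely many $s$,*
$$(\bar m\circ x)'(s)=\langle x^*(s),x'(s)\rangle. \tag{3.3}$$

**Proof.** Otherwise (3.3) fails throughout an open interval $I$. Definable choice gives mappings $u,y,u^*,y^*,v^*$ of $(s,t)\in I\times(0,1)$ with
$$y\in G(u),\qquad u^*\in D_A^*G(u,y)(y^*),\qquad v^*\in\partial_Ag(y),$$
such that, for each $s$, as $t\downarrow0$,
$$u\to x(s),\quad u^*\to x^*(s),\quad g(y)\to\bar m(x(s)),\quad(1+\|y\|)\|y^*-v^*\|\to0. \tag{3.4}$$
After shrinking $I$, the limit of $\|y(s,t)\|$ is either finite for all $s$ or infinite for all $s$.

In the first case, put $r(t):=1$.

In the second case, $t\mapsto\|y(s,t)\|$ is continuous and strictly monotone near $0$. For small $\tau>0$, let $\theta(s,\tau)$ be the least $t$ with $\|y(s,t)\|=1/\tau$. The function $\theta$ is definable, tends to $0$ with $\tau$ for each $s$, and is defined on a rectangle by Lemma 3.2 i). Reparametrizing by $\theta$ preserves (3.4), so we may assume that $\|y(s,t)\|=1/t$. Put $r(t):=1/t$.

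In both cases, $r$ does not depend on $s$, one has $r(t)\le1+\|y(s,t)\|$, and $y(s,t)/r(t)$ has a finite limit as $t\downarrow0$.

Shrink the rectangle so that the five mappings and $g\circ y$ are $C^1$. For fixed $t$, apply (3.2) to $g$ and to the indicator function of $GrG$. We get
$$\partial_s(g\circ y)=\langle v^*,\partial_sy\rangle,\qquad\langle u^*,\partial_su\rangle=\langle y^*,\partial_sy\rangle$$
for all but finitely many $s$, hence for all $s$ by continuity. Subtraction gives
$$\partial_s(g\circ y)-\langle u^*,\partial_su\rangle=\big\langle r(t)(v^*-y^*),\ \partial_s\big(y/r(t)\big)\big\rangle.$$

Apply Lemma 3.2 iii) to $g\circ y$, $u$ and $y/r$. For all but finitely many $s$, the left side tends to $(\bar m\circ x)'(s)-\langle x^*(s),x'(s)\rangle$. On the right side, the first factor tends to zero by (3.4), and the second has a finite limit. So (3.3) holds at some point of $I$, a contradiction. ∎

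Equality in Theorem 2.1 cannot hold at every point, even for compact-valued semialgebraic $G$. Indeed, $g(y)=y$ and $G(x)=\{0,|x|\}$ give $m\equiv0$ and $1\in M_w(0)$ for every $w$. However, the values of $M_w$ at nearby points show which elements to keep.

For $x\in D$, let $M_w^\circ(x)$ be the set of $x^*\in M_w(x)$ with the following property: whenever
$$u_k\to^{\bar m}x,\qquad u_k\ne x,\qquad\mu_k\ge0,\qquad x^*-\mu_k\frac{u_k-x}{\|u_k-x\|}\in M_w(u_k),$$
one has $\mu_k\to0$.

**3.4 Theorem.** *Let $g:\mathbb R^p\to\mathbb R$ be locally Lipschitz and definable, and let $G:\mathbb R^n\rightrightarrows\mathbb R^p$ have a closed definable graph. Let $w$ be a complete weight satisfying (3.1), not necessarily definable.*

*i) There is a finite partition of $D$ into definable $C^1$ manifolds $S$, on each of which $\bar m$ is $C^1$, such that*
$$\langle x^*,h\rangle=d(\bar m|_S)(x)h\qquad(x\in S,\ x^*\in M_w(x),\ h\in T_xS). \tag{3.5}$$

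*ii) For all $x\in D$ outside a definable set of dimension less than $n$,*
$$M_w(x)=\partial_A\bar m(x)=\{\nabla\bar m(x)\}.$$

*iii) For every $\bar x\in D$,*
$$\partial^F\bar m(\bar x)=M_w^\circ(\bar x)\qquad\text{and}\qquad\partial_A\bar m(\bar x)=\limsup_{x\to^{\bar m}\bar x}M_w^\circ(x).$$

**Proof.** By Theorem 2.1 and (3.1), on $D$ we have
$$\partial^F\bar m\subset\partial_A\bar m\subset M_w\subset M_{w_0}. \tag{3.6}$$

i) It suffices to treat $w_0$. We use the usual passage from curves to manifolds (compare [15]). Decompose $D$ into $C^1$ cells on which $\bar m$ is $C^1$. Let $S$ be a cell of positive dimension, and let $S'$ be the definable set of its points where (3.5) fails.

Suppose that $\dim S'=\dim S$. On some nonempty relatively open subset of $S$ there is then a continuous definable selection of $M_{w_0}$ violating (3.5). Through a point of this subset, take a definable $C^1$ curve in $S$ tangent to a direction of violation. By continuity, (3.3) fails on an interval, contrary to Proposition 3.3.

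Hence $\dim S'<\dim S$. Keep the relatively open set $S\setminus\overline{S'}$, and repeat the construction on $S\cap\overline{S'}$. The dimension drops at each repetition, so the process ends.

ii) The pieces of dimension $n$ are open. On them, combine (3.5) and (3.6).

iii) It suffices to prove the first equality at an arbitrary $x\in D$. For a given $x^*$, put
$$F(u):=\bar m(u)-\bar m(x)-\langle x^*,u-x\rangle.$$

Suppose that $x^*\in\partial^F\bar m(x)\setminus M_w^\circ(x)$. By (3.6), there is $\epsilon>0$ such that $(x,\bar m(x))$ lies in the closure of the definable set
$$\Big\{(u,\bar m(u)):u\in D\setminus\{x\},\ x^*-\mu\tfrac{u-x}{\|u-x\|}\in M_{w_0}(u)\text{ for some }\mu\ge\epsilon\Big\}.$$
Curve selection and definable choice give corresponding definable $u(s)$ and $\mu(s)\ge\epsilon$, with $u(s)\to^{\bar m}x$ as $s\downarrow0$. For small $s>0$, the function $\|u(s)-x\|$ is increasing, and Proposition 3.3 gives
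$$\frac d{ds}F(u(s))=-\mu(s)\frac d{ds}\|u(s)-x\|\le-\epsilon\frac d{ds}\|u(s)-x\|.$$
Integration from $0$ yields $F(u(s))\le-\epsilon\|u(s)-x\|$. This contradicts $x^*\in\partial^F\bar m(x)$.

Conversely, let $x^*\notin\partial^F\bar m(x)$. There are $\epsilon>0$ and $z_k\to x$ with $r_k:=\|z_k-x\|>0$ and $F(z_k)\le-3\epsilon r_k$. Fix a closed ball centered at $x$ on which $\bar m$ is bounded below. Let $u_k$ minimize over this ball the function
$$F(u)+\epsilon\|u-x\|+\frac\epsilon{r_k}\|u-x\|^2.$$
For large $k$ the minimum is at most $-\epsilon r_k$. Hence $u_k\ne x$, $u_k\to x$ and $F(u_k)<0$. Lower semicontinuity then gives $\bar m(u_k)\to\bar m(x)$.

The penalty is smooth near $u_k$, so for large $k$,
$$x^*-\Big(\epsilon+\frac{2\epsilon\|u_k-x\|}{r_k}\Big)\frac{u_k-x}{\|u_k-x\|}\in\partial^F\bar m(u_k)\subset M_w(u_k).$$
The coefficient in parentheses is at least $\epsilon$. Thus $x^*\notin M_w^\circ(x)$. ∎

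Finally, (3.1) is necessary for these equalities among weights depending only on the norm.

**3.5 Example.** Suppose that $w=\omega(\|\cdot\|)$ does not satisfy (3.1). This includes the weight $w=1$ of [1]. Choose $R_k\to\infty$ with $R_k>0$ and $\omega(R_k)/R_k\to0$.

*a) Semialgebraic data.* Let $X=\mathbb R$, $Y=\mathbb R^2$ and
$$g(y)=\frac1{1+\|y\|^2},\qquad G(x)=\{y:y_1=xy_2\}.$$
Then $g$ is globally Lipschitz, $m\equiv0$, and the infimum is never attained. The graph of $G$ is a smooth surface with normal vector $(y_2,-1,x)$.

Fix any $x,\xi\in\mathbb R$. For $t>0$, put $y=t(x,1)$ and $y^*=\xi t^{-1}(1,-x)$. Then $\xi\in D_A^*G(x,y)(y^*)$ and
$$\|y\|\,\|y^*-\nabla g(y)\|\le|\xi|(1+x^2)+1.$$
Choosing $t$ so that $\|y\|=R_k$, we find that $M_w(x)=\mathbb R$ for every $x$.

In contrast, $M_{w_0}(x)=\{0\}$ for every $x$. Indeed, along a $w_0$-admissible net one has $\|y_i\|\to\infty$, so $\|y_i\|\|\nabla g(y_i)\|\to0$ and $|x_i^*|\le\|y_i\|\|y_i^*\|\to0$.

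*b) Convex data.* Let $X=\mathbb R$, let $Y=\ell_2$ with its usual basis $(e_k)$, and put
$$g=0,\qquad G(x)=\{y:|\langle e_k,y\rangle|\le R_kx\text{ for all }k\}.$$
Then $m=0$ on $[0,\infty)$, so $\partial m(1)=\{0\}$. The vector $(-1,e_k/R_k)$ is normal to $GrG$ at $(1,R_ke_k)$. Its weighted residual is $\omega(R_k)/R_k\to0$, so $-1\in M_w^b(1)$.

Thus, for a continuous $\omega:[0,\infty)\to[1,\infty)$, the weight $\omega(\|\cdot\|)$ gives both the general estimate of Theorem 2.1 and the exact formulas of Theorems 3.1 and 3.4 if and only if
$$\int_0^\infty\frac{dR}{\omega(R)}=\infty\qquad\text{and}\qquad\liminf_{R\to\infty}\frac{\omega(R)}R>0.$$
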